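\documentclass[11pt,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Efficient robust change-point detection in panel data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test for a common change in location in $N$ independent time series of length $T$. Each series has its own unknown distribution and serial dependence, and no moments are assumed. Suppose that the absolute regularity coefficients at lag $h$ are bounded by a multiple of $h^{-b}$. At smooth Markov errors, which include heavy tailed autoregressions, a valid test can be asymptotically as powerful as an oracle knowing all $N$ error laws if and only if $N/T^{2b}\to0$. For $N/T^{2b}\to\infty$ the best possible efficiency is an explicit function of the change date. It equals $(76-96\log2)/27\approx0.35$ for a central change. Both bounds are attained by tests with bounded $\Psi$-functions, the second by a test that is valid for all stationary errors.
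\end{abstract}

\section{Introduction}

A common change in the level of many time series is usually sought by adding up squared CUSUM statistics. The idea goes back to \citet{bai}, and \citet{hh} found the limit of the resulting process when the number $N$ of individuals and the number $T$ of time points both grow. Serial dependence biases every summand, and these biases accumulate. Later work therefore corrects the bias \citep{lxzl} or omits pairs of nearby observations \citep{wzvs}. The recent results of \citet{wzlf} admit exponentially many, cross-sectionally dependent series, provided that the errors are sub-Gaussian and their dependence decays at least at a stretched exponential rate.

Less is known about robust procedures. \citet{jws} use spatial signs for serially independent data. \citet{df} apply a bounded $\Psi$-function to each observation. This allows heterogeneous serial dependence and removes all moment conditions, but their theory needs $N/T\to0$. They point out that many robust multivariate methods become fully efficient as the dimension grows, and ask whether the same can be proved for panels.

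The existing optimality theory does not answer this question. \citet{ak} compare tests by their detection rates. \citet{lgs} determine minimax rates for Gaussian errors, with a sharp constant for dense changes in independent noise, and \citet{lcwy} obtain rates under heavy tails. We know of no result giving the best possible power when the error laws are unknown and differ between individuals.

Here we determine this power. The benchmark is an oracle who knows the complete law of every error process. If the dependence decays like $h^{-b}$ and $N/T^{2b}\to0$, one robust test matches the oracle under Gaussian and heavy tailed errors alike. It does so although every individual's optimal $\Psi$-function must be learned from that individual's own $T$ observations. If $N/T^{2b}\not\to0$, no valid test matches the oracle. If $N/T^{2b}\to\infty$, the mixing assumption has no value at all: the best power is the same as under stationarity alone. We compute this power and attain it. The results cover an unknown change date.

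Several ingredients are borrowed. We learn a score on a small part of the sample as in \citet{bickel}, by combining moment conditions as in \citet{newey}. Our notion of information extends the variational definition of \citet{huber}. Products of separated differences appear in \citet{wzvs}, and \citet{harris} uses time shifts to test independence under stationarity alone. The power bounds rest on random signs \citep{is}, weighted average power \citep{ap} and Le Cam's limit experiments \citep[Chapter 15]{vdv}.

Section 2 constructs the tests and Section 3 states the results. Section 4 evaluates the loss of efficiency, and Section 5 summarizes. The appendix contains the proofs.

\section{Testing procedure}

We observe
\begin{align*}
X_{i,t}=\eta_i+\delta_i1_{\{t>t_0\}}+\sigma_i\epsilon_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\end{align*}
with unknown $\eta_i\in\R$, $\sigma_i>0$ and $t_0$. The processes $(\epsilon_{i,t})_{t\in\mathbb Z}$ are independent and strictly stationary, with unknown laws $P_i$. The null hypothesis is $H_0:\delta_1=\dots=\delta_N=0$. Limits are taken as $T\to\infty$ with $N=N(T)\to\infty$, and all parameters may depend on $T$.

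A squared CUSUM statistic at $x\in[0,1]$ is a quadratic form with kernel
\begin{align*}
K_x=u_x\otimes u_x,\qquad u_x=1_{(x,1]}-(1-x),
\end{align*}
where $(u\otimes u)(s,t)=u(s)u(t)$. It belongs to the space $\cH$ of symmetric $K\in L^2([0,1]^2)$ with $\int K(\cdot,t)\,dt=0$. Stationary dependence acts through Toeplitz kernels, by which we mean kernels $\kappa(|s-t|)$ with continuous $\kappa$. Let $\cH^*$ consist of the elements of $\cH$ orthogonal to all Toeplitz kernels, and let $K_x^*$ be the projection of $K_x$ onto $\cH^*$. We construct bounded versions of the quadratic forms with kernels $K_x$ and $K_x^*$.

Under dependence an efficient $\Psi$-function involves several consecutive observations. Let $\mathcal F$ be the linear span of $\bigcup_rC_c^\infty(\R^r)$, where a function of $r$ arguments is applied to the first $r$ terms of a sequence. For $\psi\in\mathcal F$ let $\dot\psi$ be the sum of its partial derivatives. Fix $\psi^{(1)},\psi^{(2)},\ldots\in\mathcal F$ containing a $C^1$-dense subset of each $C_c^\infty(\R^r)$.

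There is one tuning parameter $n\in\mathbb N$. Put $m=2^{n+2}$, $\ell=\lfloor T/m\rfloor$ and $q=\ell-\lfloor\ell/m\rfloor$, and form the separated blocks
\begin{align*}
B_j=\{(j-1)\ell+1,\dots,(j-1)\ell+q\},\qquad j=1,\dots,m.
\end{align*}
A single series $(X_t)$ is processed in three steps.
\begin{enumerate}[1)]
\item Compute the median $\hat\mu$ and the median absolute deviation (MAD) $\hat\sigma$ on $B_1$. Let $y_t\in\R^n$ contain the values of $\psi^{(1)},\dots,\psi^{(n)}$ at $((X_s-\hat\mu)/\hat\sigma)_{s\ge t}$. Define $\dot y_t$ likewise from the $\dot\psi^{(k)}$.
\item On $B_2$ compute the mean $\hat a$ of the $\dot y_t$ and the Bartlett estimator $\hat V$ of the long run covariance matrix of the $y_t$, with bandwidth $\lfloor T^{1/4}\rfloor$. Put
\begin{align*}
\hat\omega=(\hat V+n^{-1}\mathrm{Id})^{-1}\hat a,\qquad Y_t=\frac{\hat\omega^\top y_t}{\max\{(\hat\omega^\top\hat V\hat\omega)^{1/2},1/n\}}.
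\end{align*}
\item For $j\in\mathcal J=\{3,\dots,m-1\}$ compute $Z_j=q^{-1/2}\sum_{t\in B_j}Y_t$.
\end{enumerate}

We identify $m\times m$ matrices with step functions on $[0,1]^2$. Let $\cG_n\subset\cH$ be the space of symmetric matrices that are supported on $\mathcal J^2$ and have zero diagonal and zero row sums. Fix a smooth odd function $\chi_0$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$, and put $\chi(z)=m\chi_0(z/m)$. For $G\in\cG_n$ define
\begin{align}\label{g}
g_G=\gamma_G(Z)=\frac1{m(m-4)(m-5)}\sum_{j_1,j_2,k_1,k_2\in\mathcal J\text{ distinct}}G_{j_1k_1}\,\chi(Z_{j_1}-Z_{j_2})\,\chi(Z_{k_1}-Z_{k_2}).
\end{align}
We set $g_G=0$ if $\hat\sigma=0$, or if one of $\psi^{(1)},\dots,\psi^{(n)}$ has more than $\lfloor\ell/m\rfloor$ arguments. If $\chi$ were the identity, summation over $j_2,k_2$ would give $(m-4)(m-5)Z_{j_1}Z_{k_1}$ plus terms that depend on at most one of $j_1,k_1$. The zero row sums remove these terms. Thus $g_G$ is a bounded version of $Z^\top GZ/m$.

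Let $g_G^+$ be the same statistic, including steps 1) and 2), computed from the shifted series $(X_{t+\ell})$. Write $S_hG(s,t)=G(s-h,t-h)$, with kernels extended by zero. Then $g_G-g_G^+$ corresponds to the kernel $G-S_{1/m}G$. Such kernels form a space $\cG_n^*\subset\cH^*$, and $G$ is recovered from them by cumulative summation along diagonals. With $\Pi_n$ and $\Pi_n^*$ the projections onto $\cG_n$ and $\cG_n^*$, our test processes are
\begin{align*}
W(x)&=\frac1{\sqrt N}\sum_{i=1}^Ng_G(X_i),&&\text{where }G=\Pi_nK_x,\\
W^*(x)&=\frac1{\sqrt N}\sum_{i=1}^N\big(g_G(X_i)-g_G^+(X_i)\big),&&\text{where }G-S_{1/m}G=\Pi_n^*K_x.
\end{align*}
Both are invariant under separate changes of location and scale of the individuals.

Let $F:C[0,1]\to\R$ be Lipschitz, for example $F(y)=\sup_x|y(x)|$. The \emph{multiplier version} of $W$ is obtained by multiplying its summands by independent standard normal variables. Let $\hat q$ be the conditional $(1-\alpha)$-quantile of $F$ applied to it. The test $\varphi_F$ rejects if $F(W)>\hat q+1/n$. The test $\varphi_F^*$ is defined in the same way from $W^*$.

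\section{Theoretical results}

We first fix the classes of error laws and the measure of signal strength.

\begin{definition}
\begin{enumerate}[i)]
\item $\cS$ is the class of all strictly stationary laws on $\R^{\mathbb Z}$. For $P\in\cS$, the coefficient $\beta_h(P)$ is the total variation distance between the joint law of $(\epsilon_t)_{t\le0}$ and $(\epsilon_t)_{t\ge h}$ and the product of their laws. For fixed $A>0$ and $b>1$ put
\begin{align*}
\cM=\{P\in\cS:\ \beta_h(P)\le Ah^{-b}\text{ for all }h\ge1\}.
\end{align*}
\item A sequence of tests $\varphi$ has \emph{level $\alpha\in(0,1)$ on} $\mathcal P\subset\cS$ if $\limsup_T\sup\E\varphi\le\alpha$. The supremum is over all null models with $P_1,\dots,P_N\in\mathcal P$.
\item For $P\in\cM$ and $\psi\in\mathcal F$, let $\psi_t=\psi(\epsilon_t,\epsilon_{t+1},\dots)$, $a_P(\psi)=\E\dot\psi_0$ and $v_P^2(\psi)=\sum_{h\in\mathbb Z}\mathrm{Cov}(\psi_0,\psi_h)$. The \emph{information} of $P$ is
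\begin{align*}
I(P)=\sup_{\psi\in\mathcal F}\{2a_P(\psi)-v_P^2(\psi)\}.
\end{align*}
\end{enumerate}
\end{definition}

Equivalently, $I(P)$ is the supremum of the efficacies $a_P(\psi)^2/v_P^2(\psi)$. Throughout, $n=n(T)$ tends to infinity sufficiently slowly. The proof provides a divergent upper bound on $n(T)$ that depends only on $N(\cdot)$, $A$, $b$ and the functions fixed in Section 2.

\begin{theorem}\label{T1}
\begin{enumerate}[a)]
\item The test $\varphi_F^*$ has level $\alpha$ on $\cS$, whatever the relative growth of $N$ and $T$.
\item If $N/T^{2b}\to0$, the test $\varphi_F$ has level $\alpha$ on $\cM$.
\end{enumerate}
\end{theorem}

Further conditions are needed only for statements about power.

\begin{assumption}\label{A1}
All $P_i$ belong to a weakly compact set $\cK\subset\cM$ on which $I$ is finite, positive and continuous. There is $L$ such that under every $P\in\cK$
\begin{enumerate}[i)]
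\item $\epsilon_0$ has median $0$, MAD $1$ and a density that is at least $1/L$ on $[-2,2]$,
\item the conditional density of $\epsilon_0$ given $(\epsilon_t)_{t<0}$ is at most $L$.
\end{enumerate}
\end{assumption}

The tests do not use $\cK$. Let $\Gamma$ and $\Gamma^*$ be the continuous centred Gaussian processes on $[0,1]$ with covariances $2\ip{K_x}{K_y}$ and $2\ip{K_x^*}{K_y^*}$. The first equals $2x^2(1-y)^2$ for $x\le y$, so $\Gamma$ is the limit found by \citet{hh}. We call $P'\in\cS$ a \emph{neighbour} of $P$ if the laws of $(\epsilon_1,\dots,\epsilon_T)$ under $P'$ and $P$ have a density ratio within $N^{-1/4}$ of $1$.

\begin{theorem}\label{T2}
Let Assumption \ref{A1} hold, let $t_0/T\to\tau\in(0,1)$, and let
\begin{align}\label{alt}
\delta_i=\frac{s_i\sigma_id_i}{\sqrt{T\,I(P_i)}},\qquad\sup_{T,i}|d_i|<\infty,\qquad\frac1{\sqrt N}\sum_{i=1}^Nd_i^2\to c\in[0,\infty).
\end{align}
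Here the $s_i$ are independent uniform signs, independent of the errors. Then, in $C[0,1]$,
\begin{enumerate}[a)]
\item $W^*$ converges weakly to $\Gamma^*+c\ip{K_\cdot^*}{K_\tau^*}$, also if the errors follow arbitrary neighbours of the $P_i$;
\item $W$ converges weakly to $\Gamma+c\ip{K_\cdot}{K_\tau}$, provided that $N/T^{2b}\to0$.
\end{enumerate}
The conditional laws of the multiplier versions converge in probability to those of $\Gamma^*$ and $\Gamma$, respectively. For errors with laws $P_i$, the signs may be arbitrary and deterministic if $N/T^{2b}\to0$, or if $\sup_{P\in\cK}\beta_h(P)$ decays geometrically and $\log N=o(T)$.
\end{theorem}

To compare with an oracle we need a likelihood.

\begin{assumption}\label{A2}
There are $p$ and $L$ such that every $P\in\cK$ is a Markov chain of order $p$ with a positive transition density $f_P(x)$, $x\in\R^{p+1}$, and
\begin{enumerate}[i)]
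\item $\beta_h(P)\le\min\{Le^{-h/L},Ah^{-b}/2\}$ for all $h\ge1$,
\item for $z\in\R^{p+1}$ with $|z|\le1/L$ one has $f_P(x-z)/f_P(x)=1+z^\top l(x)+\rho_z(x)$. At $x=(\epsilon_0,\dots,\epsilon_{-p})$ the conditional means of $|l(x)|^8$ and $\rho_z(x)^2$ given $(\epsilon_t)_{t<0}$ are at most $L$ and $L|z|^4$.
\end{enumerate}
\end{assumption}

\begin{remark}
\begin{itemize}
\item Under this assumption $I(P)$ is the Fisher information per observation for the level of the process, see Proposition \ref{P4}.
\item The moment conditions concern the score and not the errors. For large enough $A$, both assumptions hold for standardized AR(1) processes with coefficients $|\rho_i|\le\rho_0<1$ and normal or $t$ innovations, the degrees of freedom ranging over a compact subset of $(0,\infty)$. Then $I(P_i)$ is $(1-\rho_i)^2$ times the Fisher information of the innovations. This covers all error laws simulated by \citet{df}, including the Cauchy case.
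\end{itemize}
\end{remark}

Fix the $P_i\in\cK$ and the $\sigma_i$. The \emph{alternative $(\tau,c)$} is (\ref{alt}) with $t_0=\lfloor\tau T\rfloor$ and $d_i^2=c/\sqrt N$. To express that date and size of the change are unknown, take finitely many alternatives $(\tau_j,c_j)\in(0,1)\times(0,\infty)$ with positive weights $w_j$ summing to one. The average power of a test is
\begin{align*}
\bar\pi(\varphi)=\sum_jw_j\inf_{\eta_1,\dots,\eta_N}\E_{(\tau_j,c_j)}\varphi.
\end{align*}
Put $F_w(y)=\log\sum_jw_j\exp\{c_jy(\tau_j)/2-c_j^2\|K_{\tau_j}\|^2/4\}$, let $q_w$ be the $(1-\alpha)$-quantile of $F_w(\Gamma)$, and let
\begin{align*}
\pi^\circ=\sum_jw_j\,\mathbb P\big(F_w(\Gamma+c_j\ip{K_\cdot}{K_{\tau_j}})>q_w\big).
\end{align*}
Define $F_w^*$ and $\pi^*$ in the same way from $K^*$ and $\Gamma^*$.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}[a)]
\item If $\varphi$ has asymptotic level $\alpha$ at the given $P_i$ and $\sigma_i$, uniformly in the $\eta_i$, then $\limsup\bar\pi(\varphi)\le\pi^\circ$.
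\item Tests with level $\alpha$ on $\cM$ and $\bar\pi(\varphi)\to\pi^\circ$ exist if and only if $N/T^{2b}\to0$. In that case $\varphi_{F_w}$ is such a test.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{itemize}
\item Theorem \ref{T3} answers the question of \citet{df}. Robustness can be free in large panels, but the growth of $N$ alone does not make it so. Take independent standard normal errors and a fixed smooth, odd and bounded $\Psi$. Then $\Psi(\epsilon+\delta)$ has mean $\delta\E\Psi'+O(\delta^2)$ and variance $\E\Psi^2+O(\delta^2)$. With known standardization, the limiting drift of their process is therefore that of Theorem \ref{T2} b) multiplied by $(\E\Psi')^2/\E\Psi^2<1$, however fast $N$ grows.
\item The threshold has a simple meaning. A panel reveals perturbations of size $N^{-1/2}$ in the law of one series, while $\cM$ allows dependence of size $T^{-b}$ at lags of order $T$. For the exponents $b>8$ used by \citet{df}, efficient testing is possible beyond $N=T^{16}$.
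\end{itemize}
\end{remark}

The last theorem describes the other side of the threshold. For a class $\mathcal P$, define $\underline\pi(\varphi)$ like $\bar\pi(\varphi)$, but let each infimum also run over all error laws in $\mathcal P$ that are neighbours of the $P_i$. Put
\begin{align*}
e(\tau)=\|K_\tau^*\|^2/\|K_\tau\|^2.
\end{align*}

\begin{theorem}\label{T4}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that $\mathcal P=\cM$ and $N/T^{2b}\to\infty$, or that $\mathcal P=\cS$. Let $\varphi$ have level $\alpha$ on $\mathcal P$.
\begin{enumerate}[a)]
\item For a single alternative $(\tau,c)$, with $\Phi$ the standard normal distribution function,
\begin{align}\label{env}
\limsup\bar\pi(\varphi)\le\Phi\Big(c\,\tau(1-\tau)\sqrt{e(\tau)/2}-\Phi^{-1}(1-\alpha)\Big).
\end{align}
The test $\varphi_F^*$ with $F(y)=y(\tau)$ attains this bound for every $c$.
\item For any weighted family of alternatives, $\limsup\underline\pi(\varphi)\le\pi^*$. The test $\varphi_F^*$ with $F=F_w^*$ attains this bound.
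\end{enumerate}
\end{theorem}

\begin{remark}
\begin{itemize}
\item The oracle's power is (\ref{env}) with $e(\tau)$ replaced by $1$. The loss does not depend on the error laws. It occurs even if the errors happen to be independent and Gaussian, because it is the price of validity on $\cM$.
\item By Theorem \ref{T2} the attaining tests have the same limiting power for all sizes $d_i$ satisfying (\ref{alt}). Equal sizes are thus least favourable.
\end{itemize}
\end{remark}

\section{Numerical illustration}

The efficiency in Theorem \ref{T4} is available in closed form.

\begin{proposition}\label{P1}
One has $e(\tau)=e(1-\tau)>0$, and for $0<\tau\le1/2$
\begin{align*}
e(\tau)=\frac{2}{9\tau^2(1-\tau)^2}\Big[\tau+5\tau^2-\tfrac{35}3\tau^3+10\tau^4-4\tau^5+\log(1-\tau)+\tau^4(3-2\tau)^2\log\frac\tau{1-\tau}\Big].
\end{align*}
In particular $e(1/2)=(76-96\log2)/27$, and $e(\tau)\to1$ as $\tau\to0$.
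\end{proposition}

For given shifts, $c$ is proportional to $\sqrt N$. To match the oracle one therefore needs $1/e(\tau)$ times as many individuals, or shifts that are larger by the factor $e(\tau)^{-1/4}$. Table \ref{tab} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
$\tau$&0.1&0.2&0.3&0.4&0.5\\\hline
efficiency $e(\tau)$&0.884&0.723&0.555&0.414&0.350\\
factor for the number of individuals&1.13&1.38&1.80&2.42&2.85\\
factor for the shifts&1.03&1.08&1.16&1.25&1.30\\
best power if the oracle has power 0.8&0.76&0.68&0.58&0.48&0.43
\end{tabular}
\caption{Asymptotic loss for $N/T^{2b}\to\infty$ and $\alpha=0.05$, computed from Proposition \ref{P1}.\label{tab}}
\end{table}

\section{Summary}

We have determined the best local power for detecting a common change in a heterogeneous panel without moment conditions. Unknown error distributions cost nothing asymptotically. Unknown serial dependence costs nothing exactly when $N/T^{2b}\to0$. For $N/T^{2b}\to\infty$ it costs the factor $e(\tau)$, and at that price one obtains validity for all stationary errors.

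Some questions remain. If $N$ is of exact order $T^{2b}$, we show that there is a loss but do not compute it. The tuning sequence comes from a diagonal argument, and we have not studied its choice in finite samples. The power results concern shifts of order at most $T^{-1/2}$ and absolutely regular errors. For the larger near epoch dependent class of \citet{df} we prove only that $\varphi_F^*$ keeps its level. Finally, independence between the individuals is used throughout.

\appendix
\section{Proofs}

We use two standard facts \citep{bradley}. The first is \emph{decoupling}. The joint law of $k$ stretches of a process that are $h$ time steps apart is within $k\beta_h$ of the product of their laws in total variation. Passing to the product law thus changes the mean of a bounded function by $O(k\beta_h)$. It changes the mean by $O((k\beta_h)^{1/2})$ if the function has bounded second moments under both laws.

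Second, variables that are $h$ steps apart satisfy $|\mathrm{Cov}(Y,Y')|\le C\beta_h\|Y\|_\infty\|Y'\|_\infty$ and Davydov's inequality $|\mathrm{Cov}(Y,Y')|\le C\beta_h^{1/2}\|Y\|_4\|Y'\|_4$. In particular, for functions $\psi$ of a fixed number of arguments,
\begin{align}\label{var}
\mathrm{Var}\Big(\sum_{t=1}^k\psi_t\Big)\le Ck\|\psi\|_\infty^2\qquad\text{uniformly on }\cM.
\end{align}
Without loss of generality $\sigma_i=1$.

\begin{proposition}\label{P2}
The spaces $\cG_n$ and $\cG_n^*$ increase with $n$. Their unions are dense in $\cH$ and $\cH^*$.
\end{proposition}

\begin{proof}
Clearly $\cG_n\subset\cG_{n+1}$. If $G\in\cG_n$ vanishes outside $[0,1-h]^2$ and $hm\in\mathbb N$, then
\begin{align}\label{tele}
G-S_hG=\sum_{0\le k<hm}(1-S_{1/m})S_{k/m}G\in\cG_n^*.
\end{align}
Applied at level $n+1$, this gives $\cG_n^*\subset\cG_{n+1}^*$.

Let $G\in\cH$ be continuous with support in $D^2$, where $D\subset(0,1)$ is a compact interval with dyadic endpoints. For large $n$, $D$ consists of $k\asymp m$ cells indexed in $\mathcal J$. Average $G$ over the grid squares and delete the diagonal. The row sums $R_j$ are now $O(1)$. As in \citet{sr}, subtract
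\begin{align*}
\frac{R_j+R_{j'}}{k-2}-\frac{\sum_iR_i}{(k-1)(k-2)}=O(1/m)
\end{align*}
from each off-diagonal entry $(j,j')$ in $D^2$. This yields $G_n\in\cG_n$ with support in $D^2$ and $G_n\to G$ in $L^2$.

A symmetric kernel lies in $\cH$ if and only if its integrals along almost all horizontal lines vanish. It lies in $\cH^*$ if and only if this also holds for lines parallel to the diagonal. Both properties survive contraction towards $(1/2,1/2)$ and symmetric mollification. So it suffices to approximate smooth kernels supported in a square $D^2$, which settles $\cH$.

For such a $K\in\cH^*$ put $G=\int_0^\infty S_rK\,dr$. This kernel is continuous, is supported in $D^2$ because the diagonal integrals of $K$ vanish, and lies in $\cH$. Moreover $(G-S_hG)/h=h^{-1}\int_0^hS_rK\,dr\to K$ as $h\to0$. Fix a small dyadic $h$, replace $G$ by $G_n$ and use (\ref{tele}).
\end{proof}

Next we study one individual for fixed $n$. Let $\mathcal A_L$ be the set of $P\in\cM$ that satisfy i) and ii) of Assumption \ref{A1} and $1/L\le I(P)\le L$. Let $a=(a_P(\psi^{(k)}))_{k\le n}$ and let $V$ be the long run covariance matrix of $(\psi^{(k)}_t)_{k\le n}$. Put
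\begin{align*}
\omega=(V+n^{-1}\mathrm{Id})^{-1}a,\qquad\psi_P=\sum_{k\le n}\omega_k\psi^{(k)},\qquad\Psi=\frac{\psi_P}{\max\{v_P(\psi_P),1/n\}}.
\end{align*}
Let $f_j$ be the fraction of $B_j$ that lies after $t_0$. With $\xi$ standard normal in $\R^m$ define
\begin{align*}
z(d)=\nu\xi+d\varkappa(q/T)^{1/2}f,\qquad\nu=v_P(\Psi),\qquad\varkappa=a_P(\Psi)/\sqrt{I(P)}.
\end{align*}
Write $g_G(d)$ and $g_G^+(d)$ for the statistics of the series $\epsilon_t+d\,(TI(P))^{-1/2}1_{\{t>t_0\}}$. Their Gaussian counterparts are $\tilde g_G(d)=\gamma_G((z_j(d))_{j\in\mathcal J})$ and $\tilde g_G^+(d)=\gamma_G((z_{j+1}(d))_{j\in\mathcal J})$. Put $\bar\beta=\beta_{\lfloor T/(2m^2)\rfloor}(P)$.

\begin{proposition}\label{P3}
Fix $n$ and $L$, let $G$ range over a finite subset of $\cG_n$, and let $t_0\ge3\ell$. For large $T$ the following holds, and a) and b) also hold for $g_G^+$.
\begin{enumerate}[a)]
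\item $|\E g_G(0)|\le C\bar\beta$ on $\cM$, and $|\E\,\partial_dg_G(0)|\le C\bar\beta^{1/2}$ on $\mathcal A_L$.
\item Uniformly in $P\in\mathcal A_L$, $t_0$ and $|d|\le L$, one has $\E|\partial_d^2g_G(d)|\le C$ and $\E\,\partial_d^2g_G(d)-\E\,\partial_d^2\tilde g_G(d)\to0$.
\item With the same uniformity, the Prokhorov distance between the laws of $(g_G(d),g_G^+(d))_G$ and $(\tilde g_G(d),\tilde g_G^+(d))_G$ tends to zero.
\end{enumerate}
\end{proposition}

\begin{proof}
Extend each block by the boundedly many later observations that enter its $y_t$. The extended blocks are at least $T/(2m^2)$ apart, and the first three do not depend on $d$. Since $\hat V$ is positive semidefinite, $|\hat\omega|\le C$. Hence
\begin{align}\label{der}
|\partial_dZ_j|\le C\hat\sigma^{-1},\qquad|\partial_d^2Z_j|\le CT^{-1/2}\hat\sigma^{-2},\qquad|\partial_d^kg_G|\le C\hat\sigma^{-k}\quad(k=0,1,2).
\end{align}
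If $\hat\sigma\le s$, half of the observations in $B_1$ lie in an interval of length $2s$. Then a fixed positive fraction of all subsets of six observations have diameter at most $2s$. On $\mathcal A_L$ a given subset has this property with probability at most $(4Ls)^5$. Markov's inequality gives $\mathbb P(\hat\sigma\le s)\le Cs^5$, so $\E\hat\sigma^{-4}\le C$. By (\ref{der}) and decoupling we may now take the extended blocks to be independent. The error is $O(\bar\beta)$ for bounded functions and $O(\bar\beta^{1/2})$ for the derivatives.

Given the first two blocks, the $Z_j$ at $d=0$ are then independent and identically distributed. As $\chi$ is odd, each factor in (\ref{g}) has conditional mean zero. It is conditionally independent of the other factor and of that factor's derivative. This proves a).

For b) and c) take arbitrary sequences of $P$, $t_0$ and $d$. We may assume that $\nu$, $\varkappa$, $f$ and $d$ converge. The empirical distribution function has pointwise variance $O(1/T)$ by (\ref{var}), so the lower density bound gives $(\hat\mu,\hat\sigma)\to(0,1)$ in probability.

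Condition on the first block. An empirical autocovariance at lag $h\le T^{1/4}$ has $L^2$ error $O(((h+1)/T)^{1/2})$, and these errors sum to $o(1)$. The bias of $\hat V$ vanishes because the covariances are uniformly summable. Thus $\hat V$, and likewise $\hat a$, is within $o_P(1)$ of its population value at $(\hat\mu,\hat\sigma)$. By uniform continuity of the $\psi^{(k)},\dot\psi^{(k)}$ and by (\ref{var}), these values are within $o_P(1)$ of $V$ and $a$. Consequently the random function that produces $Y_t$ is within $o_P(1)$ of $\Psi$ in the $C^1$ norm.

Apply (\ref{var}) to the difference of these two functions, conditionally on the first two blocks. At $d=0$ every $Z_j-Z_k$ equals the same expression formed with $\Psi$, up to $o_P(1)$. The same holds for the shifted series, with the same $\Psi$.

The centred block sums of $\Psi$, divided by $\sqrt q$, are asymptotically $N(0,\nu^2)$. To see this, split a block into pieces of length $T^{\theta_2}$ separated by gaps of length $T^{\theta_1}$, where $1/(b+1)<\theta_1<\theta_2<1/2$. The gaps are negligible in $L^2$, decoupling costs $O(T^{1-\theta_2-b\theta_1})=o(1)$, and each normalized piece is uniformly $o(1)$. So Lindeberg's theorem applies.

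Finally, (\ref{var}) and (\ref{der}) give $\partial_dZ_j=\varkappa(q/T)^{1/2}f_j+o_P(1)$ and $\partial_d^2Z_j=o_P(1)$, uniformly in $|d|\le L$. The function $\gamma_G$ depends only on differences and has bounded continuous derivatives. This proves c). The chain rule and the uniform integrability of $\hat\sigma^{-2}$ give b).
\end{proof}

Theorems \ref{T1} and \ref{T2} are proved together in three steps. Whenever $W$ is considered we assume $N/T^{2b}\to0$.

\begin{proof}[Step 1: fixed $n$]
Choose an orthonormal basis of $\cG_n$ or $\cG_n^*$. Let $R_i$ be the vector of the corresponding statistics $g_G$ or $g_G-g_G^+$ of individual $i$. The test process is the image of $\bar R=N^{-1/2}\sum_iR_i$ under a linear map into $C[0,1]$ of norm at most one.

The $R_i$ are independent and bounded. Uniformly in their laws, $\bar R$ is therefore within Prokhorov distance $o(1)$ of the normal law with the same mean and covariance. Its multiplier version is centred normal with covariance $N^{-1}\sum_iR_iR_i^\top$, which is within $o_P(1)$ of its expectation.

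Under $H_0$, stationarity gives $\E R_i=0$ for $W^*$. For $W$, Proposition \ref{P3} a) gives $\E\bar R=O(\sqrt NT^{-b})=o(1)$ on $\cM$. Hence, uniformly on $\cS$ or $\cM$,
\begin{enumerate}[(A)]
\item $\bar R$ and its multiplier version are approximated by the same centred normal law.
\end{enumerate}

Now let $P_i\in\mathcal A_L$, $|d_i|\le L$, $\sum_id_i^2\le L\sqrt N$ and $t_0\ge3\ell$. Let $\tilde R_i(d)$ be the Gaussian counterpart of $R_i$. Its mean is even in $d$ and vanishes at $d=0$. Expand $\E R_i$ to second order in $d$. The constant terms were treated above, and the linear terms vanish under random signs. For deterministic signs the linear terms contribute at most
\begin{align*}
CN^{-1/2}\sum_i|d_i|\max_i\bar\beta(P_i)^{1/2}\le CN^{1/4}\max_i\bar\beta(P_i)^{1/2}
\end{align*}
to $\E\bar R$. This is $o(1)$ if $N/T^{2b}\to0$, or if $\beta_h\le Le^{-h/L}$ and $\log N=o(T)$. By Proposition \ref{P3} b) the integral remainder is $\E\tilde R_i(d_i)+o(d_i^2)$, uniformly in $i$. For the second moments we use Proposition \ref{P3} c) and $N^{-1}\sum_i|d_i|\to0$. Thus, uniformly,
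\begin{enumerate}[(A)]
\setcounter{enumi}{1}
\item $\bar R$ is approximated by $N(\tilde\mu,\tilde\Sigma)$ and its multiplier version by $N(0,\tilde\Sigma)$, where
\begin{align*}
\tilde\mu=N^{-1/2}\sum_i\E\tilde R_i(d_i),\qquad\tilde\Sigma=N^{-1}\sum_i\E\tilde R_i(0)\tilde R_i(0)^\top.
\end{align*}
\end{enumerate}
Passing to neighbours changes the expectations and laws in Proposition \ref{P3} b) and c) by $O(N^{-1/4})$. The constant terms for $W^*$ remain exactly zero. So (B) holds for $W^*$ with random signs in this case too.
\end{proof}

\begin{proof}[Step 2: choice of $n$ and the level]
Statements (A) and (B) form a countable family of uniform limits, indexed by $n,L\in\mathbb N$. Let $n(T)\to\infty$ so slowly that $m^2/T\to0$ and that, for large $T$ and all $L\le n$, all Prokhorov distances involved are at most $n^{-2}$. For the multiplier versions we require this with probability at least $1-n^{-2}$.

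Under $H_0$ let $q_0$ be the $(1-\alpha-n^{-2})$-quantile of $F$ under the Gaussian law in (A). Since $F$ is Lipschitz, $\hat q\ge q_0-Cn^{-2}$ with probability at least $1-n^{-2}$. Once $1/n>2Cn^{-2}$, the rejection probability is at most $\alpha+3n^{-2}$. This proves Theorem \ref{T1}.
\end{proof}

\begin{proof}[Step 3: the limit of (B)]
Put $I_n(P)=\max_{x\in\R^n}\{2x^\top a-x^\top Vx-|x|^2/n\}=a_P(\psi_P)$. This is weakly continuous on $\cM$ and increases with $n$. Its limit is $I(P)$, because $a_P$ and $v_P^2$ are continuous in the $C^1$ norm. By Dini's theorem the convergence is uniform on $\cK$. Since $I_n^2/I\le v_P^2(\psi_P)\le I_n$, we have $\nu=1$ eventually and $\varkappa\to1$, uniformly on $\cK$.

Now $\gamma_G(z)=z^\top Gz/m$ unless some $|z_j-z_k|>m$. For $z=z(d)$ with $|d|\le L$, this exception has probability $O(m^2e^{-m^2/8})$. The matrices $G$ belonging to the basis have entries bounded by $m^2$, and there are at most $m^2$ of them. Hence replacing $\chi$ by the identity changes $\tilde\Sigma$ and $\partial_d^2\E\tilde R_i(d)$ by less than any power of $1/m$.

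After this replacement, the statistic belonging to a kernel $K$ in $\cG_n$ or $\cG_n^*$ is $z(d)^\top Kz(d)/m$. Regarding $f$ as a step function, its mean is $d^2\varkappa^2(mq/T)\ip K{f\otimes f}$. At $d=0$ two such statistics have covariance $2\ip K{K'}$. We have $mq/T\to1$ and $f\to1_{(\tau,1]}$ in $L^2$. By Proposition \ref{P2} and compactness, $\Pi_nK_x\to K_x$ and $\Pi_n^*K_x\to K_x^*$ uniformly in $x$. This gives the stated drifts, uniformly in $x$.

Let $\mathbb W$ be the centred Gaussian process on symmetric kernels with covariance $2\ip K{K'}$. Up to $o_P(1)$, the centred process in (B) for $W$ is $x\mapsto\mathbb W(\Pi_nK_x)$. This is the conditional expectation of $\Gamma=\mathbb W(K_\cdot)$ given $\mathbb W$ on $\cG_n$. As $\|K_x-K_y\|^2\le C|x-y|$, $\Gamma$ is an integrable random element of $C[0,1]$. The martingale convergence theorem in $C[0,1]$ gives uniform convergence to $\Gamma$. The same argument applies to $\Gamma^*$, and Theorem \ref{T2} follows.
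\end{proof}

We turn to the power bounds. From now on Assumptions \ref{A1} and \ref{A2} hold, and all estimates are uniform on $\cK$. Let $\lambda_t$ be the sum of the coordinates of $l(\epsilon_t,\dots,\epsilon_{t-p})$, divided by $\sqrt{I(P)}$. For symmetric Riemann integrable $K$ put
\begin{align*}
U(K)=\frac2T\sum_{1\le s<t\le T}K(s/T,t/T)\lambda_s\lambda_t.
\end{align*}
For a step function $u$, add $d\,u(t/T)/\sqrt{TI(P)}$ to $\epsilon_t$ for $1\le t\le T$. Let $\Lambda_{d,u}$ be the resulting likelihood ratio on $\sigma(\epsilon_t:t\le T)$. Write $\mathcal X=\sigma(\epsilon_1,\dots,\epsilon_T)$, $\mathcal D=\sigma(\epsilon_t-\epsilon_1:1\le t\le T)$ and $(u\oplus u)(s,t)=u(s)+u(t)$.

\begin{proposition}\label{P4}
\begin{enumerate}[a)]
\item The $\lambda_t$ are martingale differences with variance one. For $\psi\in\mathcal F$,
\begin{align}\label{info}
v_P^2\big(\sqrt{I(P)}\lambda-\psi\big)=I(P)-2a_P(\psi)+v_P^2(\psi).
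\end{align}
\item $\|\sum_{s<t}c_{st}\lambda_s\lambda_t\|_4\le C(\sum c_{st}^2)^{1/2}$ for all finite arrays, and $\E U(K)U(K')\to2\ip K{K'}$.
\item For fixed $u$ and small $|d|$, one has $\|\Lambda_{d,u}-1\|_2\le C|d|$ and
\begin{align*}
\big\|\tfrac12(\Lambda_{d,u}+\Lambda_{-d,u})-1-\tfrac12d^2U(u\otimes u)\big\|_2\le Cd^2(|d|+T^{-1/2}).
\end{align*}
\item $\|\E(U(u\oplus u)\mid\mathcal D)\|_2\to0$ for every step function $u$.
\end{enumerate}
\end{proposition}

\begin{proof}
The ratio in Assumption \ref{A2} ii) has conditional mean one. Hence $l$ and $\rho_z$ have conditional mean zero.

We begin with c). Write $\Lambda_{d,u}=\prod_{t=1}^T(1+D_t)$, where the $D_t$ are martingale differences with conditional variances at most $Cd^2/T$. Let $\mathrm e_k$ be their $k$th elementary symmetric polynomial. Conditioning successively on the past gives $\|\mathrm e_k\|_2^2\le(Cd^2)^k$. This proves the first claim and bounds $\sum_{k\ge3}\mathrm e_k$ by $C|d|^3$.

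Averaging over $\pm d$ removes the linear part of $\mathrm e_1$ and leaves $O(d^2T^{-1/2})$. The conditional variance of $D_t-d\,u(t/T)\lambda_t/\sqrt T$ is $O(d^4/T^2)$, except at boundedly many $t$, where it is $O(d^2/T)$. Hence $\mathrm e_2=d^2U(u\otimes u)/2+O(d^2T^{-1/2})$ in $L^2$.

For a), take $u=1$ and let $S$ be the sum of those $\psi_t-\E\psi_t$ that are $\mathcal X$-measurable. Differentiating $\E(S\Lambda_{d,1})$ at $d=0$ gives
\begin{align*}
Ta_P(\psi)=\sqrt{I(P)}\,\E\Big(S\sum_{t=1}^T\lambda_t\Big)+O(\sqrt T).
\end{align*}
So $a_P(\psi)$ is the long run covariance of $\psi$ and $\sqrt{I(P)}\lambda$. Consequently
\begin{align*}
2a_P(\psi)-v_P^2(\psi)=I(P)\E\lambda_0^2-v_P^2(\sqrt{I(P)}\lambda-\psi).
\end{align*}
By Davydov's inequality and the density of $C_c^\infty(\R^{p+1})$ in $L^4$, the last term has infimum zero. Taking the supremum over $\psi$ gives $\E\lambda_0^2=1$ and (\ref{info}).

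For b), apply Burkholder's, H\"older's and again Burkholder's inequality \citep{hall}:
\begin{align*}
\Big\|\sum_t\lambda_t\sum_{s<t}c_{st}\lambda_s\Big\|_4^2\le C\sum_t\|\lambda_t\|_8^2\Big\|\sum_{s<t}c_{st}\lambda_s\Big\|_8^2\le C\sum c_{st}^2.
\end{align*}
By approximation and polarization it suffices to prove the second claim for kernels $u\otimes u$. Here
\begin{align}\label{square}
U(u\otimes u)=\Big(T^{-1/2}\sum_tu(t/T)\lambda_t\Big)^2-T^{-1}\sum_tu(t/T)^2\lambda_t^2.
\end{align}
The last term tends to $\|u\|^2$ in $L^2$ by Davydov's inequality. The martingale central limit theorem and the $L^4$ bound give the limiting covariance $2\ip u{u'}^2$.

For d), the shifts $u$ and $u+1$ produce the same differences, so $\E(\Lambda_{d,u+1}-\Lambda_{d,u}\mid\mathcal D)=0$. Let $d\to0$ in c), and note that $(u+1)\otimes(u+1)-u\otimes u=(u+\frac12)\oplus(u+\frac12)$.
\end{proof}

The next proposition supplies the least favourable errors. They are exactly stationary, and their score is close to a prescribed Toeplitz form of either sign.

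\begin{proposition}\label{P5}
Fix a Toeplitz kernel $v(s,t)=\kappa(|s-t|)$ and $M\ge1$, and let $0<\theta=\theta_T\to0$. For large $T$ and every $P\in\cK$ there is $P'\in\cS$ with density $1+\theta H$ with respect to $P$ on $\mathcal X$, such that
\begin{enumerate}[a)]
\item $|H|\le3M$ and $\|H-U(v)/2\|_2\le C/M+o(1)$,
\item $P'\in\cM$ whenever $M\theta T^b\le c_0$, where $c_0>0$ depends only on $A$ and $b$,
\item $\|H(\epsilon-\mu)-H(\epsilon)\|_2\le C/M+o(1)$ for $\mu_t=d\,u(t/T)/\sqrt{TI(P)}$ with $u$ fixed and $d\to0$.
\end{enumerate}
The constants $C$ do not depend on $M$ or $\theta$.
\end{proposition}

\begin{proof}
For $j\in\mathbb Z$ let $E_j=\{j+1,\dots,j+2T\}$ and
\begin{align*}
\Theta_j=\frac2T\sum_{s,t\in E_j,\ 0<t-s<T}\frac{\kappa((t-s)/T)}{2-(t-s)/T}\,\lambda_s\lambda_t.
\end{align*}
Let $\bar\Theta_j$ be $\Theta_j$ clipped at $\pm M$. Proposition \ref{P4} b) gives $\|\Theta_j-\bar\Theta_j\|_2\le C/M$. With $\mathcal O_j=\sigma(\epsilon_t:t\notin E_j)$ put
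\begin{align*}
H_j=\big(\bar\Theta_j-\E(\bar\Theta_j\mid\mathcal O_j)\big)/(2M).
\end{align*}
Then $|H_j|\le1$. By the Markov property, $H_j$ depends only on the values in $E_j$ and the $p$ values on either side.

Mark the integers independently with probability $\varpi\le2M\theta/T$, chosen so that $\varpi(1-\varpi)^{6T}=M\theta/T$. Retain a mark if there is no other mark within distance $3T$. For each retained $j$, redraw $(\epsilon_t)_{t\in E_j}$ from its conditional law given $\mathcal O_j$, tilted by $1+H_j$, using an independent uniform variable attached to $j$. The resulting process is stationary. Call its law $P'$.

Retained intervals are more than $T$ apart, so at most one of them meets $\{1,\dots,T\}$. Redrawing $E_j$ alone produces the density $1+H_j$. Hence the density on $\mathcal X$ is exactly $1+\theta H$, where
\begin{align*}
H=\frac MT\sum_{j=1-2T}^{T-1}\E(H_j\mid\mathcal X).
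\end{align*}

a) The bound $|H|\le3M$ is clear. Let $\Theta_j^{\rm in}$ be the part of $\Theta_j$ with $1\le s<t\le T$. Each such pair lies in $2T-(t-s)$ intervals, so $T^{-1}\sum_j\Theta_j^{\rm in}=U(v)$. It remains to show that, uniformly in $j$,
\begin{align}\label{cond}
\|\E(\Theta_j\mid\mathcal X)-\Theta_j^{\rm in}\|_2\to0,\qquad\|\E(\Theta_j\mid\mathcal O_j)\|_2\to0.
\end{align}
Delete all terms with an index within $\sqrt T$ of $0$ or $T$. This costs $O(T^{-1/4})$ in $L^4$ and makes $\Theta_j^{\rm in}$ measurable with respect to $\mathcal X$. Let $R$ be the sum of the other remaining terms. Decouple the window $\{1,\dots,T\}$ from the remaining stretches to its left and right. Under the product law $\E(R\mid\mathcal X)=0$, and $R$ is still bounded in $L^4$, since the retained $\lambda_t$ are still martingale differences. Hence $\E(RY)\to0$ under $P$, uniformly over $\mathcal X$-measurable $|Y|\le1$. So $\E(R\mid\mathcal X)\to0$ in $L^1$, and by the $L^4$ bound also in $L^2$. For the second claim in (\ref{cond}), delete the indices within $\sqrt T$ of the ends of $E_j$ and decouple the remaining centred sum from $\mathcal O_j$ in the same way.

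b) The new value at time $t$ depends only on old values, marks and uniform variables within distance $6T$ of $t$. For $h\ge24T$ and large $T$ this gives
\begin{align*}
\beta_h(P')\le\beta_{h-12T}(P)\le Le^{-h/(2L)}\le Ah^{-b}.
\end{align*}
Let $h<24T$. Unless there is a mark in $[-6T,h+6T]$, the new past up to time $0$ is the one built from the marks to the left of this interval. It is then a function of $(\epsilon_t)_{t\le0}$ and of auxiliary variables at negative times. The corresponding statement holds for the future from time $h$ on. Comparing the joint laws and both marginal laws gives
\begin{align*}
\beta_h(P')\le\beta_h(P)+3\varpi(36T+1)\le Ah^{-b}/2+222M\theta.
\end{align*}
So we can take $c_0=24^{-b}A/444$.

c) Approximate $v$ by a step kernel and use (\ref{square}). This shows that $H$ is within $C/M+o(1)$ in $L^2$ of a fixed quadratic polynomial in finitely many normalized partial sums of the $\lambda_t$. Clipping the polynomial at $\pm3M$ does not increase this distance.

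Now replace $\lambda_t$ by $(\psi_{P,t}-\E\psi_{P,t})/\sqrt{I(P)}$, with $\psi_P$ formed for a large fixed $n$. By (\ref{info}) the partial sums change by at most $C(1-I_n/I)^{1/2}+o(1)$ in $L^2$. The clipped polynomial is bounded and continuous, and its arguments are tight. For large $n$ we thus obtain $\tilde H$ with $|\tilde H|\le3M$ and $\|H-\tilde H\|_2\le C/M+o(1)$.

The normalized partial sums of $\psi_P$ change by $O(d)$ under the shift $\mu$, so $\|\tilde H(\epsilon-\mu)-\tilde H(\epsilon)\|_2\to0$. Since $\Lambda_{d,u}\to1$ in $L^2$ and $H-\tilde H$ is bounded, $\|(H-\tilde H)(\epsilon-\mu)\|_2=\|H-\tilde H\|_2+o(1)$. The triangle inequality proves c).
\end{proof}

The attainment claims in Theorems \ref{T3} and \ref{T4} follow from Theorems \ref{T1} and \ref{T2}, because $F_w(\Gamma)$, $F_w^*(\Gamma^*)$ and $\Gamma^*(\tau)$ have continuous distributions with connected support. The bounds are proved in three steps. It suffices to argue along a further subsequence of an arbitrary subsequence.

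\begin{proof}[Step 1: a limiting power function]
Fix $T$ and write a test $\varphi$ as a function of $(X_{i,1})_i$ and the differences $X_{i,t}-X_{i,1}$. Average over the first argument in $[-R,R]^N$ and take a weak$^*$ limit point as $R\to\infty$. Under every absolutely continuous law, the rejection probability of the new test lies between the infimum and the supremum over $\eta$ of that of $\varphi$. So we may assume that $\varphi$ depends only on the differences.

We need one inequality. Let $(a_i,a_i')$ be independent centred pairs with $\sum_i\|a_i\|_2^2\le S$ and $\sum_i\|a_i'\|_2^2\le S$. Then
\begin{align}\label{prod}
\Big\|\prod_i(1+a_i)-\prod_i(1+a_i')\Big\|_2^2\le(1+S)e^S\sum_i\|a_i-a_i'\|_2^2.
\end{align}
Indeed, put $\Delta_i=a_i'-a_i$ and $b_i=a_i+x\Delta_i$ for $x\in[0,1]$. The derivative of $\prod_i(1+b_i)$ in $x$ has second moment at most $e^S\{\sum_i\E\Delta_i^2+(\sum_i|\E\Delta_ib_i|)^2\}$, and the Cauchy--Schwarz inequality applies.

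Under $\bigotimes_iP_i$ put $\mathcal L(K)=\prod_i(1+N^{-1/2}U_i(K)/2)$, where $U_i$ is $U$ for individual $i$. These variables are bounded in $L^2$. By Proposition \ref{P4} b), Lyapunov's theorem and a Taylor expansion of the logarithm, they converge jointly in law to $\exp\{\mathbb W(K)/2-\|K\|^2/4\}$. Take a subsequence along which they converge jointly with $\varphi$, for a countable dense set of $K$. Using (\ref{prod}), we find a function $\varphi_\infty$ of $\mathbb W$ with values in $[0,1]$ such that
\begin{align*}
\E\,\varphi\mathcal L(K)\to\pi(K):=\E\,\varphi_\infty\exp\{\mathbb W(K)/2-\|K\|^2/4\}
\end{align*}
for all symmetric Riemann integrable $K$. The function $\pi$ is defined and continuous on all symmetric $L^2$ kernels. It is the power of $\varphi_\infty$ when $\mathbb W+\ip K\cdot$ is observed.

Conditioning on the differences, Proposition \ref{P4} d) and (\ref{prod}) give
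\begin{align}\label{inv}
\pi(K+u\oplus u)=\pi(K).
\end{align}
By Proposition \ref{P4} c), (\ref{prod}) and (\ref{inv}), the power of $\varphi$ at the alternative $(\tau,c)$ tends to $\pi(cK_\tau)$. The level condition gives $\pi(0)\le\alpha$.

Finally let $0<\varepsilon\le1$, and perturb every $P_i$ as in Proposition \ref{P5} with $\theta=\varepsilon N^{-1/2}$. By (\ref{prod}), the null rejection probability under these laws is within $C\varepsilon/M+o(1)$ of $\pi(\varepsilon v)$. Hence
\begin{align}\label{lev}
\pi(\varepsilon v)\le\alpha+C\varepsilon/M
\end{align}
whenever the perturbed laws eventually belong to a class on which $\varphi$ has level $\alpha$.
\end{proof}

\begin{proof}[Step 2: Theorem \ref{T3}]
The limit of $\bar\pi(\varphi)$ is $\sum_jw_j\pi(c_jK_{\tau_j})=\E\,\varphi_\infty e^{F_w(\Gamma)}$. By the Neyman--Pearson lemma it is at most $\pi^\circ$, with equality only if $\varphi_\infty=1_{\{F_w(\Gamma)>q_w\}}$ almost surely. This proves a).

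Suppose that $N/T^{2b}$ stays bounded away from zero along a subsequence, that $\varphi$ has level $\alpha$ on $\cM$, and that $\bar\pi(\varphi)\to\pi^\circ$. By Proposition \ref{P5} b), for small $\varepsilon$ we may use (\ref{lev}) with $M$ equal to a fixed multiple of $1/\varepsilon$. Thus $\pi(\varepsilon v)\le\alpha+O(\varepsilon^2)$.

Take $v(s,t)=-|s-t|$. Then $\ip v{K_\tau}=2\int_0^1(\int_0^xu_\tau)^2dx>0$. Let $b_0$ be the minimum of these numbers over the $\tau_j$. Since $F_w$ is increasing,
\begin{align*}
\pi(\varepsilon v)\ge\mathbb P\big(F_w(\Gamma+\varepsilon b_0)>q_w\big).
\end{align*}
The right side equals $\alpha$ at $\varepsilon=0$ and has a positive derivative there. To see this, note that the vector of the values of $\Gamma$ at the distinct dates is nondegenerate. It can be written as $Y+Y_0(1,\dots,1)$, with $Y_0$ a nondegenerate normal variable independent of $Y$. The event then has the form $\{Y_0+\varepsilon b_0>t(Y)\}$ with $t(Y)$ finite. This contradicts $\pi(\varepsilon v)\le\alpha+O(\varepsilon^2)$ and proves b).
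\end{proof}

\begin{proof}[Step 3: Theorem \ref{T4}]
Take $\varepsilon=1$. For every fixed $M$ the perturbed laws now eventually belong to $\mathcal P$. So (\ref{lev}) gives $\pi(v)\le\alpha$ for every Toeplitz kernel $v$. Among symmetric kernels, the sums $v+u\oplus u$ are dense in the orthogonal complement of $\cH^*$. By (\ref{inv}) and continuity,
\begin{align*}
\pi(cK_\tau-cK_\tau^*)\le\alpha.
\end{align*}
The Neyman--Pearson lemma for this point against $cK_\tau$ gives $\pi(cK_\tau)\le\Phi(c\|K_\tau^*\|/\sqrt2-\Phi^{-1}(1-\alpha))$. As $\|K_\tau\|=\tau(1-\tau)$, this is (\ref{env}).

For b), we use the perturbed errors under the alternative instead. They are eventually neighbours of the $P_i$, because $|\theta H|\le3MN^{-1/2}$. With $u=1_{(\tau,1]}$, $d^2=cN^{-1/2}$ and $\mu$ the corresponding shift, the law of one individual is given by the density
\begin{align*}
\frac12\sum_\pm\Lambda_{\pm d,u}\,\big(1+N^{-1/2}H(\epsilon\mp\mu)\big)=1+N^{-1/2}\big(U(c\,u\otimes u+v)/2+R\big).
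\end{align*}
Here $\E R=0$, and $\|R\|_2\le C/M+o(1)$ by Propositions \ref{P4} c) and \ref{P5}. Apply (\ref{prod}) and (\ref{inv}), and let $M\to\infty$. The limiting worst-case power at $(\tau,c)$ is at most $\pi(cK_\tau+v)$ for every Toeplitz $v$. By density it is at most $\pi(cK_\tau^*)$. Hence
\begin{align*}
\limsup\underline\pi(\varphi)\le\sum_jw_j\pi(c_jK_{\tau_j}^*)\le\pi^*,
\end{align*}
where the last step uses $\pi(0)\le\alpha$ and the Neyman--Pearson lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Symmetry follows by reversing time. For positivity let $u=1_{(\tau,\tau+h]}-1_{(\tau-h,\tau]}$ with small $h$. The kernel $u\otimes u-S_h(u\otimes u)$ lies in $\cH^*$ and has inner product $h^2$ with $K_\tau$.

Let $\tau\le1/2$. On the triangle $\{s<t\}$, $K_\tau$ differs from $-\frac121_{\{s\le\tau<t\}}$ by a kernel $a\oplus a$. Hence $\|K_\tau^*\|^2=\Delta/2$, where $\Delta$ is the squared distance on the triangle from $1_{\{s\le\tau<t\}}$ to the kernels $\kappa(t-s)+a(s)+a(t)$. We may take $a$ smooth with $\int a=0$. Put $\mathsf A(x)=\int_0^xa$ and $r(h)=\min(h,\tau,1-h)$. Minimizing over $\kappa$ on each diagonal gives
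\begin{align*}
\Delta=\inf_a\Big\{\tau(1-\tau)-2(1-2\tau)\mathsf A(\tau)+\int_0^1a^2-\int_0^1\frac{(r(h)+\mathsf A(h)-\mathsf A(1-h))^2}{1-h}\,dh\Big\}.
\end{align*}
On $[0,1/2]$ let $\mathsf A_\pm(h)=(\mathsf A(h)\pm\mathsf A(1-h))/2$ and $y(h)=h(1-h)$. The constraints are $\mathsf A_\pm(0)=\mathsf A_-(1/2)=0$. With all integrals over $[0,1/2]$, the expression in braces equals
\begin{align*}
y(\tau)-\int\frac{r^2}y&+\Big[2\int(\mathsf A_+')^2-2(1-2\tau)\mathsf A_+(\tau)\Big]\\
&+\Big[2\int\Big((\mathsf A_-')^2-\frac{2\mathsf A_-^2}y\Big)+4\int\frac{ry'\mathsf A_-}y-2(1-2\tau)\mathsf A_-(\tau)\Big].
\end{align*}
The first bracket has infimum $-\tau(1-2\tau)^2/2$. In the second put $\mathsf A_-=y\mathsf B$, so that $\mathsf B(1/2)=0$. Since $y''=-2$, integration by parts turns it into $2\int y^2(\mathsf B')^2-4\int\varrho\,\mathsf B'$, where
\begin{align*}
\varrho(s)=\int_0^sry'-\tfrac12(1-2\tau)y(\tau)1_{\{s>\tau\}}=
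\begin{cases}s^2/2-2s^3/3,&s\le\tau,\\ \tau(y(s)-k),&s>\tau,\end{cases}
\end{align*}
and $k=\frac12-\tau+\frac23\tau^2$. Its infimum is $-2\int\varrho^2/y^2$. Therefore
\begin{align*}
\Delta=\tau(1-\tau)-\tfrac12\tau(1-2\tau)^2-\int\frac{r^2}y-2\int\frac{\varrho^2}{y^2}.
\end{align*}
With $\mathsf l=\log((1-\tau)/\tau)$, the integrals are
\begin{align*}
\int_0^{1/2}\frac{r^2}y&=-\tau-\log(1-\tau)+\tau^2\mathsf l,\\
\int_0^\tau\frac{\varrho^2}{y^2}&=\frac1{36}\Big(9\tau+4\tau^2+\frac{16}3\tau^3+\frac\tau{1-\tau}+10\log(1-\tau)\Big),\\
\int_\tau^{1/2}\frac{\varrho^2}{y^2}&=\tau^2\Big(\frac12-\tau-2k(1-k)\mathsf l+\frac{k^2(1-2\tau)}{\tau(1-\tau)}\Big).
\end{align*}
Collecting terms shows that $\Delta$ is $4/9$ times the bracket in the proposition. Finally $e(\tau)=\Delta/(2\tau^2(1-\tau)^2)$.
\end{proof}

\end{document}
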